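\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\exn}{\mathbf{E}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\toss}{\mathtt{toss}}
\newcommand{\move}{\mathtt{move}}
\newcommand{\reset}{\mathtt{reset}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rema}{Remark}

\begin{document}

\title{On the worst-case accuracy of discretised and truncated stochastic neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stationary distribution of a network of non-linear Poisson neurons with bounded memory can be approximated by discretising time, or by limiting the number of spikes a neuron may fire within the memory window. Borovkov, Decrouez and Gilson proved that both approximations converge. We find how their parameters must scale with the number $N$ of neurons in the worst case. Our networks have a fixed smooth saturating activation function, uniformly Lipschitz kernels, constant weights with a bounded total per neuron, no refractory period and at most five external sources. We construct such a network in which a positive fraction of the neurons fire at nearly the maximal rate in the stationary regime. The same neurons fire at nearly the minimal rate in the discretised network, for every time step between $e^{-cN}$ and a small constant, and in the truncated network, for every threshold between $\ln N$ and $cN/\ln N$. This reversal can also be produced by changing the background activity of one neuron by at most $e^{-cN}$. All three statements are optimal up to the value of~$c$. The example is finely tuned, and its external sources fire exponentially rarely. It runs a random walk on exponentially many words of an expander code, the approximation error deciding the direction of the drift.
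\end{abstract}

{\small\textit{Keywords:} Neural networks, non-linear Poisson neuron, stationary distribution, discretisation, truncation, expander code.}

\section{Introduction}

Neurons communicate by short electrical pulses called spikes. The firing of a neuron is commonly modelled by a point process whose intensity is a non-linear function of the spikes it has recently received. When that function is bounded and the effect of a spike lasts for a bounded time, a finite network of such neurons has a unique stationary regime~\cite{BM}. The stationary distribution is seldom known in closed form, so one has to approximate it. As the networks of interest are large, it matters how the accuracy depends on the number $N$ of neurons.

Borovkov, Decrouez and Gilson~\cite{BDG} studied two approximations. In the first, a neuron cannot fire while $n$ of its spikes lie in the memory window. Their Theorem~3 bounds the total variation error by $C_Nn^{-(n+1)/2}e^{\alpha n}$. The factor $C_N$ is exponential in $N$, so the bound becomes informative only when $n$ is of order $N/\ln N$. In the second, time is discretised with step $1/q$, and their Theorem~4 gives weak convergence of the stationary distributions, without a rate. One might hope for much better guarantees when the kernels are smooth and the total synaptic weight of each neuron is bounded. On any fixed time interval, $n\ge\ln N$ and $q\gg N$ are then enough. We show that for the stationary distribution one can nevertheless need $n$ of order $N/\ln N$ and $q$ exponential in~$N$.

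Later work on discrete-time approximation of Hawkes processes includes weak convergence in the linear case~\cite{Kir} and pathwise error bounds on finite time intervals under a contraction condition~\cite{CK}. We know of no earlier lower bounds in terms of $N$ for the two schemes of~\cite{BDG}.

The closest earlier results concern sensitivity. For a Markov chain with $S$ states, a small relative change $\varepsilon$ in the transition rates changes the stationary probabilities by a relative amount $O(S\varepsilon)$~\cite{OC}. This suggests that a few metastable states, however long-lived, will not give our effect. Owen and Horowitz~\cite{OH} found a kinetic scheme whose sensitivity is exponential in the number of its binding sites. It relies on a hierarchy of time scales, in which single sites keep their states for very long times. Our neurons cannot do that, since each fires at a rate between two fixed positive constants and forgets its input after one unit of time. We have to store and update of order $N$ bits, for an exponentially long time, with only $N$ such neurons.

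Several of our tools are classical. Amplifying a small bias by a saturating counter is an idea from finite-memory hypothesis testing~\cite{HC}. Reliable storage in noisy components by sparse codes goes back to Taylor~\cite{Tay}, and expander codes~\cite{SS,Zem} were used as neural memories in~\cite{CF}. Quasi-cyclic expander codes with the parameters we need are due to Panteleev and Kalachev~\cite{PK}; we include a short construction based on the zig-zag estimate of~\cite{RVW}. We also use self-correction of the long code~\cite{BGS} and hazard-free two-level logic~\cite{Eic}. Computation was recently embedded in Hawkes processes in~\cite{BK} to prove an undecidability result. There the noise is overcome by letting the intensities grow without bound.

Section~\ref{secMod} describes the model and the two approximations. In Section~\ref{secMain} we state the results and prove the upper bounds. The remaining sections construct the example. Section~\ref{secCode} describes a counter that tolerates errors, and Section~\ref{secNet} builds it from neurons. In Section~\ref{secCoin} we turn the approximation error into a bias between two random bits, and in Section~\ref{secEnd} we find the resulting stationary behaviour.

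\section{Network dynamics and its two approximations}
\label{secMod}

We use Model~I of~\cite{BDG}, with memory span $\Theta=1$ and no refractory period. There are $N$ neurons and $M$ external sources, with sets of spike times $\mathcal T_j$ and $\widehat{\mathcal T}_k$. The synaptic influx of neuron $i$ is
\[
J_i(t)=v_i+\sum_{k\le M}\widehat W_{ik}\sum_{s\in\widehat{\mathcal T}_k}\hat\epsilon_{ik}(t-s)
+\sum_{j\le N}W_{ij}\sum_{s\in\mathcal T_j}\epsilon_{ij}(t-s),
\]
where the kernels are non-negative and vanish outside $[0,1]$.

Throughout, we fix $0<a<b\le 1/4$ and a $C^\infty$ activation function $\varsigma$, common to all neurons, such that
\[
\varsigma=a\ \text{ on }(-\infty,-1],\qquad \varsigma'>0\ \text{ on }(-1,1),\qquad \varsigma=b\ \text{ on }[1,\infty).
\]
Let $\mathscr N(N,w)$ be the class of networks with $N$ neurons and $M\le5$ sources of rates $\hat\rho_k\le b$, in which all kernels are $w$-Lipschitz on $\R$ and
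\[
|v_i|+\sum_k|\widehat W_{ik}|+\sum_j|W_{ij}|\le w,\qquad i\le N .
\]

{\bf Original dynamics.} The sources fire as independent Poisson processes. Each neuron has an independent Poisson process of \emph{marks} of rate $b$, and each mark has an independent height, uniform on $[0,b]$. A mark of neuron $i$ at time $t$ is a \emph{candidate} if its height is at most $\varsigma(J_i(t))$. Every candidate becomes a spike.

\smallskip
{\bf Truncated dynamics.} The rules are the same, except that a candidate is rejected if the neuron has already fired $n$ times in the preceding unit of time.

\smallskip
{\bf Discrete dynamics.} Put $h=1/q$ for an integer $q\ge1$. At each point of $h\Z$, independently, source $k$ fires with probability $h\hat\rho_k$ and each neuron has a mark with probability $hb$. A mark at time $t$ is a candidate, and becomes a spike, if its height is at most $\varsigma(J_i(t^*))$. Here $t^*$ is the last grid point strictly before~$t$. This is the Markov chain of~\cite[Section~5]{BDG}.

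\smallskip
In the first two dynamics we put $h=0$ and $t^*=t$. The state at time $t$ is the configuration of spikes in $(t-1,t]$. It is empty after a unit interval with no marks and no external spikes. Such intervals occur arbitrarily far in the past, so each dynamics is well defined on the whole time axis. The laws of the state at time $0$ are the stationary distributions, denoted by $\pi$, $\pi^{\langle n\rangle}$ and ${}_q\pi$, respectively.

Let $\nu_i$ be the number of spikes of neuron $i$ in the window. We compare two distributions by the total variation distance $d(\cdot,\cdot)$ between the corresponding laws of $(\nu_1,\dots,\nu_N)$.

\section{The required time step and truncation threshold}
\label{secMain}

For a set $O$ of neurons put $\bar\nu=|O|^{-1}\sum_{i\in O}\nu_i$ and define the events
\[
\mathrm{High}=\{|\bar\nu-b|\le (b-a)/10\},\qquad \mathrm{Low}=\{|\bar\nu-a|\le (b-a)/10\}.
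\]

\begin{thm}\label{ThmEx}
There are positive constants $c,w_0,q_0$, depending only on $\varsigma$, with the following property. For every large enough $N$, there exist a network in $\mathscr N(N,w_0)$ with $C^\infty$ kernels and a set $O$ of at least $cN$ of its neurons such that
\begin{enumerate}
\item[\rm(i)] $\pi(\mathrm{High})\ge1-e^{-cN}$;
\item[\rm(ii)] ${}_q\pi(\mathrm{Low})\ge1-e^{-cN}$ whenever $q_0\le q\le e^{cN}$;
\item[\rm(iii)] $\pi^{\langle n\rangle}(\mathrm{Low})\ge1-e^{-cN}$ whenever $\ln N\le n\le cN/\ln N$;
\item[\rm(iv)] one of the $v_i$ can be decreased by at most $e^{-cN}$ so that the new stationary distribution $\pi'$ of the original dynamics has $\pi'(\mathrm{Low})\ge1-e^{-cN}$.
\end{enumerate}
\end{thm}

To see that the example is extremal, let $q_N$ be the least integer such that $d(\pi,{}_q\pi)\le1/2$ for all $q\ge q_N$ and all networks in $\mathscr N(N,w)$. Define $n_N$ in the same way for truncation. Let $\varepsilon_N$ be the supremum of those $\varepsilon$ for which changing each $v_i$ by at most $\varepsilon$, in any network of the class, moves $\pi$ by at most $1/2$ in the distance~$d$.

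\begin{thm}\label{ThmSharp}
For every fixed $w\ge w_0$ and all large enough $N$,
\[
e^{cN}\le q_N\le e^{2N},\qquad \frac{cN}{\ln N}\le n_N\le\frac{3N}{\ln N},\qquad e^{-2N}\le\varepsilon_N\le e^{-cN}.
\]
\end{thm}

\begin{rema}
The bound $n_N=O(N/\ln N)$ already follows from Theorem~3 of~\cite{BDG}. By (iii), the factor $C_N$ in that theorem cannot be replaced by $e^{o(N)}$. The linear system in Theorem~4 of~\cite{BDG} has $2^{q(M+N)}$ unknowns, which at $q=q_N$ is doubly exponential in $N$. Note also that, in the ranges (ii) and (iii), neither refining the grid nor comparing the two schemes reveals the error in $\bar\nu$: they all give the same wrong answer.
\end{rema}

\begin{rema}
These are worst-case statements about the two schemes, and they say nothing about typical networks. In the example, the five source rates and one synaptic weight are exponentially small, and one background activity is tuned with exponential precision. We leave open whether the sources can be dispensed with.
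\end{rema}

\begin{proof}[Proof of Theorem~\ref{ThmSharp}]
The bounds involving $c$ follow from Theorem~\ref{ThmEx}. For the others, let $\varepsilon$ stand for $1/q$, for $1/n!$, or for the largest change in the $v_i$, according to the case. Start the original and the modified dynamics from the empty state at time $0$. We claim that, for any integer $T\ge1$, they can be coupled so that their spike counts agree at time $T$ except with probability $C_wNT\varepsilon$.

In the last two cases use the same marks. A first discrepancy requires, respectively, a mark preceded within unit time by $n$ marks of the same neuron, or a mark whose height is within $\varepsilon\|\varsigma'\|_\infty$ of $\varsigma(J_i(t))$. The expected number of such marks is $O(NT\varepsilon)$.

In the discrete case, round marks and external spikes up to the grid. The Poisson and Bernoulli laws of mean $p$ are within $p^2$ in total variation. Hence the rounded points can be made to coincide with those of the discrete dynamics, except with probability $(N+5)Th$. Rounding changes the arguments of the kernels by at most $2h$. So the first mark that is treated differently, say of neuron $i$ at time $t$, has height within
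\[
2hw\|\varsigma'\|_\infty\Bigl(\sum_k|\widehat W_{ik}|\widehat\Pi_k+\sum_j|W_{ij}|\Pi_j\Bigr)
\]
of $\varsigma(J_i(t))$, where $\widehat\Pi_k$ and $\Pi_j$ count external spikes and marks in $(t-3,t)$. The expected number of such marks is at most $C_wNTh$. This proves the claim.

In each dynamics, a unit interval has no marks and no external spikes with probability at least $e^{-N-5}$. After such an interval the process coincides with its stationary version. The distance between the two stationary distributions is therefore at most
\[
C_wNT\varepsilon+2(1-e^{-N-5})^T .
\]
For $T=\lceil e^{3N/2}\rceil$ this tends to zero uniformly in $\varepsilon\le2e^{-2N}$. Finally, $\lfloor3N/\ln N\rfloor!\ge e^{2N}$ for large $N$.
\end{proof}

The idea behind Theorem~\ref{ThmEx} is as follows. The network stores an integer $y\in[0,2^L)$, where $L$ is of order $N$, and displays its leading binary digit in~$O$. The sources issue random instructions. Now and then these happen to spell out two consecutive integers, one of which is $y$. The network then moves to the other one if a certain random bit equals~$1$. There is one such bit for each direction. Their means are nearly equal, and the sign of the difference depends on the firing rate of a single neuron, which both approximations underestimate.

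From now on, $c$ and $C$ denote positive constants that may change from line to line and do not depend on $N$, $q$ or $n$. The same applies to the constants implied by $O(\cdot)$ and $\asymp$.

\section{A counter protected by an error-correcting code}
\label{secCode}

Call a map between binary words \emph{$r$-local} if each output bit is computed from at most $r$ input bits and each input bit is used for at most $r$ output bits. Let $\ell$ be a large prime, and put
\[
k=\lfloor(\log_2\ell)/64\rfloor,\qquad L=k\ell,\qquad \delta_1=1/12800 .
\]

\begin{lem}\label{LemCode}
There exist a linear code $\mathscr C\subset\F_2^{K_0}$ with $K_0\asymp\ell\ln\ell$, a coordinate permutation $\sigma$ of order $\ell$ preserving $\mathscr C$, and words $g_0,\dots,g_{k-1}\in\mathscr C$ such that:
\begin{enumerate}
\item[\rm(a)] the $L$ words $\sigma^ig_j$, $0\le i<\ell$, $0\le j<k$, are linearly independent;
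\item[\rm(b)] for each $\kappa>0$ there is an $r(\kappa)$-local map $\Dec$, with $r(\kappa)$ independent of $\ell$, having the following property. For any set $E$ of at most $\delta_1K_0$ coordinates there is a set $E'$ of at most $\kappa K_0$ coordinates such that, if $z'$ agrees with $z\in\mathscr C$ off $E$, then $\Dec(z')$ agrees with $z$ off $E'$;
\item[\rm(c)] distinct codewords differ in more than $\delta_1K_0$ places.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\lambda=10^{-3}$. For a large fixed $D$ and all large even $r$, there is a $D$-regular graph on $\{1,\dots,r\}$ whose normalised adjacency matrix $A$ has norm at most $\lambda$ on vectors of mean zero~\cite{Fri}. Take $r=2\lceil C\ln\ell\rceil$ with $C$ large. By Hoeffding's inequality, a random choice gives $s_1,\dots,s_r\in\Z_\ell$ with
\[
\Bigl|\frac1r\sum_v e^{2\pi \mathrm{i} js_v/\ell}\Bigr|\le\lambda,\qquad 0<j<\ell .
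\]
Form a bipartite multigraph with both parts equal to $\{1,\dots,r\}\times\Z_\ell$. For every walk $v,v',v''$ in the first graph and every $x\in\Z_\ell$, join $(v,x)$ on the left to $(v'',x+s_{v'})$ on the right. The degree is $\Delta=D^2$, and there are $K_0=\Delta r\ell$ edges. Let $\sigma$ permute them by $x\mapsto x+1$.

On functions of the form $f(v)e^{2\pi \mathrm{i} jx/\ell}$, the normalised biadjacency matrix acts as $A\Lambda_jA$, where $\Lambda_j=\operatorname{diag}(e^{2\pi \mathrm{i} js_v/\ell})$. Let $A_0$ be the projection on constants. For $j\ne0$,
\[
\|A\Lambda_jA\|\le\|A_0\Lambda_jA_0\|+2\|A-A_0\|\le3\lambda .
\]
For $j=0$ the operator is $A^2$. So the biadjacency matrix has norm at most $3\lambda$ on functions of mean zero.

The Gilbert--Varshamov bound gives a linear inner code of length $\Delta$ with at most $\Delta/4$ checks and distance at least $\Delta/40$. Order the edges at each vertex in a $\sigma$-invariant way. Let $\mathscr C$ consist of the edge labellings that form an inner codeword at every vertex.

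The ring $R=\F_2[X]/(X^\ell-1)$ is a product of fields, as $\ell$ is odd. With $X$ acting as $\sigma$, the code $\mathscr C$ is defined by at most $\Delta r/2$ linear equations in $\Delta r$ unknowns over $R$. Over each of the fields, the solution space has dimension at least $\Delta r/2\ge k$. Hence $\mathscr C$ contains a free $R$-module of rank $k$, which proves~(a).

To decode, replace the word at each left vertex by a nearest inner codeword, then do the same on the right, and continue alternately. Let $S_1$ be the set of left vertices meeting at least $\Delta/80$ edges of $E$. Its density is at most $80\delta_1=1/160$. Let $S_{j+1}$ be the set of vertices having at least $\Delta/80$ edges into $S_j$. After $j$ steps, only edges at $S_j$ can be wrong. By induction and Chebyshev's inequality, $|S_{j+1}|\le(160\cdot3\lambda)^2|S_j|\le|S_j|/2$. This proves (b). To get (c), apply (b) with $\kappa<1/K_0$ and with $E$ the set where two codewords differ.
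\end{proof}

For an integer $y=\sum_{t<L}y_t2^t$ with binary digits $y_t$, put
\[
\Gamma(y)=\sum_{t<L}y_t\,\sigma^{L-1-t}g_{t\bmod k}\in\mathscr C .
\]
Since $k$ and $\ell$ are coprime, $\Gamma$ is injective by Lemma~\ref{LemCode}(a).

A configuration of the counter consists of four codewords $\sA,\sB,\sB',\sC$ and a control state $s$. The control state comprises a phase (\emph{start}, \emph{reading}, \emph{ready} or \emph{void}), an index $j\in\Z_k$ and four bits: a carry, two stored digits and a flag. So the set $\Sigma$ of control states has $64k$ elements. To \emph{clear} the counter is to set $\sB=\sB'=0$, $\sC=g_0$, $j=0$, the carry to $1$ and the stored digits to $0$. There are five instructions.

\begin{itemize}
\item $\reset$. Clear the counter, set $\sA$ and the flag to $0$, and set the phase to void.
\item $\toss$. Change the phase from start to reading, and from anything else to void.
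\item A digit $x\in\{0,1\}$. If the phase is not reading, make it void. Otherwise let $x'$ be $x$ plus the carry modulo $2$, store $(x,x')$, multiply the carry by $x$, and replace
\[
(\sB,\sB',\sC,j)\quad\text{by}\quad(\sigma\sB+xg_j,\ \sigma\sB'+x'g_j,\ \sigma\sC,\ j+1).
\]
If now $(\sC,j)=(g_0,0)$, the phase becomes ready when the carry is $0$, and void when it is $1$.
\item $\move$, which uses two input bits $\xi_+,\xi_-$. If the phase is ready, $\sA=\sB$ and $\xi_+=1$, set $\sA$ to $\sB'$ and the flag to the stored $x'$. Failing that, if the phase is ready, $\sA=\sB'$ and $\xi_-=1$, set $\sA$ to $\sB$ and the flag to the stored $x$. In all cases, then clear the counter and set the phase to start.
\end{itemize}

A \emph{proper block} is a run of consecutive instructions of the form
\[
\move,\ \toss,\ x_0,\dots,x_{L-1},\ \move,
\]
where the $x_t$ are digits. Its \emph{value} is $X=\sum x_t2^t$. The pair $(\sC,j)$ first returns to $(g_0,0)$ after $L$ digits, and the $x'_t$ are the digits of $X+1$. Hence, after a reset, a move finds the phase ready exactly when it closes a proper block with $X<2^L-1$. In that case $(\sB,\sB')=(\Gamma(X),\Gamma(X+1))$. It follows that at all times $\sA=\Gamma(y)$ for some \emph{position} $y$, the flag is $\mathbf 1(y\ge2^{L-1})$, and $y$ changes only at the ends of proper blocks:
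\begin{equation}\label{step}
\begin{aligned}
&y\to y+1&&\text{if } X=y<2^L-1\text{ and }\xi_+=1,\\
&y\to y-1&&\text{if } X=y-1\text{ and }\xi_-=1 .
\end{aligned}
\end{equation}

We write a configuration as a \emph{legal word} with six parts. The first four are $\sA,\sB,\sB',\sC$. The fifth lists the bits $H_V=\mathbf 1(s\in V)$ for all $V\subset\Sigma$, each repeated equally often, to a total length in $[K_0,2K_0]$. This is possible as $2^{|\Sigma|}\le\ell$. The sixth is the flag repeated $K_0$ times. The length $K$ of a legal word satisfies $L\le K\le7K_0$ and $K\asymp L$. We have nine \emph{operations} on legal words: the identity $\id$, reset, toss, the two digits, and the four versions of move.

\begin{lem}\label{LemLoc}
Put $\delta=\delta_1/56$. For each operation $f$ there is an $O(1)$-local map $\tilde f$ on $\{0,1\}^K$ with the following property. For any legal word $z$ and any set $E$ of at most $\delta K$ coordinates, there is a set $E'$ of at most $\delta K/30$ coordinates such that $\tilde f(z')$ agrees with $f(z)$ off $E'$ whenever $z'$ agrees with $z$ off $E$.
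\end{lem}

\begin{proof}
Put $\kappa=\delta/90$, and note that $|E|\le\delta_1K_0/8$. The $i$th bit of $f(z)$ has the form $\Phi_i(s,e)$, where $e$ is a list of at most ten bits. Three of them tell whether $\sA=\sB$, $\sA=\sB'$ and $\sigma\sC=g_0$. If $i$ is a place in one of the first four parts, the others are the bits of $\sA,\sB,\sB',\sC,\sigma\sB,\sigma\sB',\sigma\sC$ at that place.

We choose a random rule for computing this bit from $z'$. Bits of codewords are read through $\Dec$. An equality is accepted if the two words differ at less than a fraction $\delta_1/2$ of a large fixed number of uniformly sampled places. For each possible $e$, put $V_e=\{s:\Phi_i(s,e)=1\}$ and read $\Phi_i(s,e)$ as $H_V+H_{V\triangle V_e}$ modulo $2$. Here $V$ and the copies of the two bits are chosen uniformly, so each of the two places is uniform on the fifth part.

Call the rule \emph{sound} for $(z,E)$ if it returns $f(z)_i$ for every $z'$ agreeing with $z$ off $E$. With a small enough parameter in Lemma~\ref{LemCode}(b), the exceptional sets of the decoder affect at most $\kappa K$ indices $i$. For any other $i$, the rule is sound with probability at least $2/3$, by Lemma~\ref{LemCode}(c) and the bound on $|E|$.

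Let $\tilde f_i$ be the majority of $r$ independent such rules, chosen independently for different $i$. The probability that more than $\kappa K$ further indices are unsound, for at least one of the at most $4^K$ pairs $(z,E)$, is at most $8^Ke^{-r\kappa K/18}$. This is below $1/2$ for a large fixed $r$.

Each $\tilde f_i$ reads $O(1)$ bits, and each bit is read by $O(1)$ of them in expectation. By independence, the expected number of $j\ne i$ for which $\tilde f_j$ shares a bit with $\tilde f_i$ is at most some constant $C$. By Markov's inequality, applied twice, with probability at least $2/3$ this number exceeds $3C/\kappa$ for at most $\kappa K$ indices $i$. Fix a choice with both good properties, and replace these last $\tilde f_i$ by constants. The resulting map is $O(1)$-local and has at most $3\kappa K$ unsound indices for each $(z,E)$.
\end{proof}

\section{Implementation of the counter by Poisson neurons}
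\label{secNet}

Put $\tau=1/100$ and fix four smooth kernels:
\begin{itemize}
\item a probability density $\epsilon$ supported in $[\tau,2\tau]$;
\item a probability density $\epsilon_0$ supported in $[0,\tau]$, with $\int_0^\tau|\epsilon_0-1/\tau|\le0.01$;
\item a function $\chi$ with values in $[0,1]$, equal to $1$ on $[\tau,15\tau]$ and to $0$ off $[0,16\tau]$;
\item its shift $\tilde\chi(t)=\chi(t-20\tau)$.
\end{itemize}
There is one source for each instruction $\omega$. It supplies the \emph{signals}
\[
u_\omega(t)=\sum_{s\in\widehat{\mathcal T}_\omega}\chi(t-s),\qquad
\tilde u_\omega(t)=\sum_{s\in\widehat{\mathcal T}_\omega}\tilde\chi(t-s),\qquad \tilde u=\sum_\omega\tilde u_\omega .
\]

A \emph{group} $G$ is a set of neurons with a common influx $J_G$. Small groups have $m$ neurons and large ones have $mK$, where $m$ is a constant chosen below. The \emph{level} and the \emph{output} of $G$ are
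\[
\phi_G(t)=\frac{\varsigma(J_G(t^*))-a}{b-a},\qquad
x_G(t)=\frac1{b-a}\Bigl(\frac1{|G|}\sum_{j\in G}\sum_{s\in\mathcal T_j}\epsilon_G(t-s)-a\Bigr).
\]
Here $\epsilon_G=\epsilon$, except for two large groups in Section~\ref{secCoin}, for which $\epsilon_G=\epsilon_0$. The level always lies in $[0,1]$. It is exactly $1$ when the influx is at least $1$, and exactly $0$ when the influx is at most $-1$.

\smallskip
{\bf Cells.} A cell computes a Boolean function of inputs $x_j$, which are outputs of groups or signals. For each partial assignment $\alpha$ of the inputs that forces the value $1$, it contains a small group $G_\alpha$ with influx
\[
4\Bigl(\frac12-\sum_{j:\,\alpha_j=0}x_j-\sum_{j:\,\alpha_j=1}(1-x_j)\Bigr).
\]
It also contains a small group with influx $4(\sum_\alpha x_{G_\alpha}-1/2)$, whose level and output are called those of the cell.

We use two \emph{banks} $P$ and $Q$ of $K$ cells each, computing
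\[
Q_i=\begin{cases}\tilde f_i(P)&\text{if exactly one $u_\omega$ is }1,\\ \widetilde{\id}_i(Q)&\text{otherwise,}\end{cases}
\qquad
P_i=\begin{cases}\widetilde{\id}_i(Q)&\text{if }\tilde u=1,\\ \widetilde{\id}_i(P)&\text{otherwise.}\end{cases}
\]
Here $f$ is the operation of instruction $\omega$. For a move, the bits $\xi_\pm$ are supplied by two large \emph{read-out} groups. The signals and these two bits are the \emph{controls}. They select one of at most nine \emph{branches}, each of which applies an operation to a bank.

By Lemma~\ref{LemLoc}, there is a constant $d_1$ such that each cell has at most $d_1$ inputs and is an input of at most $d_1$ cells. Section~\ref{secCoin} adds eight large groups, including the read-outs, and four single neurons. So there are at most $C_1K$ groups, containing at most $C_1mK$ neurons, where $C_1$ does not depend on $m$. Given $N$, we take the largest prime $\ell$ for which at most $N$ neurons are used, and add isolated neurons to reach $N$. By Bertrand's postulate, $L\asymp K\asymp N$.

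\smallskip
{\bf Noise.} Divide the time axis into \emph{slots} $I=((j-1)\beta,j\beta]$, where $1/\beta$ is a large integer. Let $D_G(I)$ be the number of spikes of $G$ in $I$ minus $|G|\int_I\varsigma(J_G(t^*))\,dt$. Call $G$ \emph{regular} on $I$ if $|D_G(I)|\le\beta^2|G|$, and call $I$ \emph{calm} if
\[
\sum_G|D_G(I)|\le\beta^4mK .
\]
On a calm slot all large groups are regular, and at most $\beta^2K$ small groups are not.

If $G$ is regular on all slots meeting $[t-1,t]$, then replacing its kernel by a constant on each slot gives
\begin{equation}\label{out}
\Bigl|x_G(t^*)-\int\epsilon_G(s)\phi_G(t-s)\,ds\Bigr|\le C(\beta+h),
\end{equation}
with $C$ depending only on $a,b$ and the kernels. When external spikes are at least $2$ apart, the signals lie in $[0,1]$ and change by $O(h)$ between $t^*$ and $t$. We choose $\beta$ small and $q_0$ large so that, for $h\le1/q_0$, all these errors are at most $\min\{3^{-d_1}/4,10^{-3}\}$. We also require
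\begin{equation}\label{beta}
4(d_1+1)\beta\le\delta/30,\qquad 7\beta^3\le(b-a)/20,\qquad q_0\ge 2/\tau .
\end{equation}
In the rest of the paper, $q\ge q_0$ in the discrete dynamics, $n\ge\ln N$ in the truncated one, and $N$ is large.

\begin{lem}\label{LemCalm}
If the constants $m$ and $q_0$ are large enough, then in each dynamics a slot fails to be calm with probability at most $2^{-24L}$. This remains true if some groups are omitted and the levels are replaced by arbitrary predictable processes with values in $[0,1]$ (constant between grid points in the discrete case).
\end{lem}

\begin{proof}
Choose a sign for each group. Let $S$ be the signed sum, over the groups, of the numbers of candidates in $I$ minus their compensators. The compensators add up to at most $C_1mK$, so $\exn e^{\lambda S}\le e^{\lambda^2C_1mK}$ for $0<\lambda\le1$. There are at most $2^{C_1K}$ choices of signs. Hence the absolute values of these differences add up to more than $\beta^4mK/3$ with probability at most
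\[
2^{C_1K}\exp\{-\beta^8mK/(36C_1)\}.
\]
In discrete time, the compensator differs from the integral in $D_G(I)$ by at most $2bh$ per neuron. For large $q_0$ this contributes at most $\beta^4mK/3$.

Under truncation, a neuron loses at most $\Pi\mathbf 1(\Pi>n)$ candidates in $I$, where $\Pi$ counts its marks in $I$ and in the preceding unit of time. These variables are independent, and $\exn e^{\Pi\mathbf 1(\Pi>n)}\to1$ as $n\to\infty$. So for large $N$ their sum exceeds $\beta^4mK/3$ with probability at most $e^{-\beta^4mK/4}$. It remains to take $m$ large.
\end{proof}

Say that a bank \emph{holds} the word $z$ on a time interval if, on each closed subinterval of length $\tau$, all but at most $\delta K/3$ of its cells have level identically equal to the corresponding bit of $z$.

\begin{lem}\label{LemRun}
Suppose that a reset occurs at time $t_0<0$, that all slots meeting $[t_0-3,2]$ are calm, and that the external spikes in $[t_0-2,0]$ are at least $2$ apart. Suppose also that, whenever a proper block after $t_0$ closes at a time $t'\le0$, the read-out groups have constant levels $\xi_\pm\in\{0,1\}$ on $[t'-\tau,t'+17\tau]$. Then, from one time unit after each external spike in $[t_0,0]$ until the next one (or time $0$), the bank $P$ holds the word obtained by executing the instructions received since $t_0$, the reset included.
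\end{lem}

\begin{proof}
Fix a time $t$ and a cell. Call an input \emph{known} if it is a group with constant level $0$ or $1$ on $[t-4\tau,t-\tau]$, or a signal with constant value $0$ or $1$ on $[t-2\tau,t]$. Assume that the groups of the cell and its input groups are regular on all slots meeting $[t-2,t+1]$. By calmness and~\eqref{beta}, this excludes at most $\delta K/30$ cells.

If the known inputs force the value $1$, they form one of the assignments $\alpha$. By~\eqref{out}, $G_\alpha$ has level $1$ on $[t-2\tau,t]$, and so the cell has level $1$ on $[t,t+\tau]$. If they force the value $0$, every $\alpha$ contradicts a known input. Then all the $G_\alpha$ have level $0$ on $[t-2\tau,t]$, and the cell has level $0$ on $[t,t+\tau]$. The unknown inputs do no harm, since they lie in $[0,1]$ up to the errors allowed for.

A bank that holds a word on $[t-4\tau,t-\tau]$ has at most $\delta K$ exceptional cells on that whole interval. Lemma~\ref{LemLoc} therefore gives the following rule, with at most $9\delta K/30+\delta K/30=\delta K/3$ exceptions.

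\smallskip
\emph{Suppose that every branch of a bank that is compatible with the known controls reads a bank holding a legal word on $[t-4\tau,t-\tau]$, and that all these branches produce the same word $z$. Then the first bank holds $z$ on $[t,t+\tau]$.}
\smallskip

We apply the rule repeatedly, now measuring time from an external spike and in units of $\tau$. Let $P$ hold $z$ on $[-5,0]$, and let $z'$ be the result of the instruction. Since $\tilde u$ vanishes up to time $20$, the bank $P$ holds $z$ on $[-5,20]$. Since $u_\omega=1$ on $[1,15]$, the bank $Q$ holds $z'$ on $[3,16]$. For a move, this is because either the bits $\xi_\pm$ are known or all four versions give the same result. While $u_\omega$ falls to $0$, all compatible branches give $z'$, and afterwards $Q$ reads only itself. So $Q$ holds $z'$ on $[3,50]$.

Since $\tilde u=1$ on $[21,35]$, the bank $P$ holds $z'$ on $[23,36]$. While $\tilde u$ falls, both its branches give $z'$, and afterwards $P$ reads only itself. So $P$ holds $z'$ until the next external spike.

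For a reset we take $\tilde f$ to be constant, and no assumption on the earlier contents of the banks is needed. The lemma follows by induction.
\end{proof}

\section{Converting the approximation error into a bias}
\label{secCoin}

Put $\rho=\varsigma(0)$ and fix $v_0$ with $\varsigma''(v_0)>0$. The \emph{driver} is a neuron with influx $0$. The \emph{sensor} is a neuron with influx $v_0+w_1\sum_{s\in\mathcal T_{\rm driver}}\epsilon(t-s)$, where $w_1>0$ is a small constant. Set
\[
U(t)=\sum_{s\in\mathcal T_{\rm sensor}}\epsilon(t-s),
\]
and let $\mu$, ${}_q\mu$ and $\mu^{\langle n\rangle}$ be the stationary means of $U(0)$ in the three dynamics.

\begin{lem}\label{LemSens}
If $w_1$ is small enough and $q_0$ is large enough, then
\[
\mu-{}_q\mu\ge c/q,\qquad \mu-\mu^{\langle n\rangle}\ge e^{-a}a^{n+1}/(n+1)!\,.
\]
\end{lem}

\begin{proof}
Put $f(x)=\varsigma(v_0+w_1x)$. Then
\[
\mu=e^{-\rho}\sum_{r\ge0}\frac{\rho^r}{r!}\int_{[0,1]^r}f\Bigl(\sum_{i\le r}\epsilon(s_i)\Bigr)\,ds .
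\]
The trapezoidal rule, applied in each variable, changes the $r$th integral by $O(rh^2)$. Hence $\mu=\exn f(\sum_{j<q}B_j\epsilon(jh))+O(h^2)$, where the $B_j$ are independent Poisson variables of mean $p=\rho h$. As $h\sum_j\epsilon(jh)=1+O(h^2)$, the same formula holds for ${}_q\mu$ with Bernoulli variables of mean $p$.

Replace the Poisson variables by Bernoulli ones, one at a time. The $j$th replacement lowers the expectation by
\[
\tfrac12p^2\,\exn\bigl[f(V+2\epsilon(jh))-2f(V+\epsilon(jh))+f(V)\bigr]+O(p^3),
\]
where $V\ge0$ is the sum of the other terms and has bounded mean. The second difference has expectation at least $w_1^2\epsilon(jh)^2(\varsigma''(v_0)-Cw_1)$. Summing over $j$ gives the first bound.

For truncation, use the same marks in both dynamics. As $f$ is non-decreasing, every spike of the truncated sensor is a spike of the original one. If the sensor has $n+1$ marks of height at most $a$ in $(0,1]$, all of them are spikes in the original dynamics and at least one is lost in the truncated dynamics. Since $\exn U(0)$ is the mean number of spikes per unit time, the second bound follows.
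\end{proof}

Put
\[
\eta=2^{-L/4},\qquad\theta=2^{-L/8},\qquad\gamma=2^{-L/2},\qquad T=K^2 .
\]
Add two single neurons, the \emph{probes}, with influxes
\[
J_-=0,\qquad J_+=\eta\,(U-\mu+\theta).
\]
The change in part (iv) of Theorem~\ref{ThmEx} consists in replacing $\theta$ by $-\theta$. By Lemma~\ref{LemSens}, if the constant $c$ in that theorem is small enough, then
\begin{equation}\label{sign}
\exn J_+(0)=\eta\theta\ \text{ in case (i)},\qquad \exn J_+(0)\le-\eta\theta\ \text{ in cases (ii)--(iv)}.
\end{equation}

Each probe feeds its own chain of four large groups, called the relay, the gate, the latch and the read-out. We write $\phi_1,\dots,\phi_4$ for their levels and $x_1,\dots,x_4$ for their outputs. The latch uses the kernel $\epsilon_0$. The influxes are
\begin{align*}
\text{relay: }&\ 100\Bigl(\sum_{s\in\mathcal T_{\rm probe}}\chi(t-s)-\tfrac12\Bigr),&
\text{gate: }&\ 100\bigl(x_1+u_{\toss}-\tfrac32\bigr),\\
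\text{latch: }&\ 100\bigl(x_3+x_2-2\tilde u_{\move}-\tfrac12\bigr),&
\text{read-out: }&\ 100\bigl(x_3-\tfrac34\bigr).
\end{align*}
This completes the wiring. Every influx is an affine combination, with bounded coefficients, of boundedly many outputs, signals and single-neuron terms. So the network belongs to $\mathscr N(N,w_0)$ for a constant $w_0$.

Put $\bar\phi(t)=\tau^{-1}\int_{t-\tau}^t\phi_3(s)\,ds$. While the slots are calm and external spikes are at least $2$ apart, \eqref{out} gives $|x_3(t^*)-\bar\phi(t)|\le0.02$. Also, $\tau\bar\phi'(t)=\phi_3(t)-\phi_3(t-\tau)$ almost everywhere. We obtain the following properties.
\begin{enumerate}
\item[(L1)] If $u_{\toss}=0$ or $x_1\le0.01$, then $\phi_2=0$.
\item[(L2)] If $x_2\le0.01$ and either $\tilde u_{\move}=1$ or $\bar\phi\le0.45$, then $\phi_3=0$, so $\bar\phi$ cannot increase.
\item[(L3)] If $\tilde u_{\move}=0$ and $\bar\phi\ge0.55$, then $\phi_3=1$, so $\bar\phi$ cannot decrease.
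\item[(L4)] If $\bar\phi\le0.7$, then $\phi_4=0$. If $\bar\phi\ge0.8$, then $\phi_4=1$.
\end{enumerate}
Thus a move switches the latch off until the next toss. After a toss the latch may hesitate for a long time. But once $\bar\phi$ reaches $0.6$, it rises to $1$ within time $\tau$ and stays there until a move takes effect. The read-out is therefore ambiguous only for a short time.

\smallskip
{\bf Trials.} To obtain exactly independent bits, we attach to each toss time $t$ an auxiliary system, called a \emph{trial}. It follows the same dynamics as the network and uses the same marks. Copies of the driver and the sensor start at time $t-2T$ from an independent sample of their joint stationary distribution. Copies of the probes, relays, gates and latches start from the empty state at time $t-T$. In the trial, $u_{\toss}=\chi(\cdot-t)$ and $\tilde u_{\move}=0$. The levels $\phi_2$ and $\phi_3$ are set to $0$ up to time $t$, and $\phi_2$ is set to $0$ again after time $t+16\tau$.

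Let $\zeta_\pm\le\infty$ be the first times at which $\bar\phi$ reaches $0.6$ in the two chains of the trial.

\begin{lem}\label{LemBias}
Let $1\le t'-t\le2^{22L}$ and $p_\pm=\pr(\zeta_\pm\le t')$. Then $p_\pm\ge c$. Moreover, $p_+\ge(1+\gamma)p_-$ in case {\rm(i)} of Theorem~\ref{ThmEx}, and $p_-\ge(1+\gamma)p_+$ in cases {\rm(ii)--(iv)}.
\end{lem}

\begin{proof}
Let $\Xi$ be the set of candidates of a probe of the trial in $(t-T,t+1/2]$. Later candidates do not affect $\zeta$. Let $F(\Xi)$ be the conditional probability of $\{\zeta\le t'\}$ given $\Xi$. The function $F$ is the same for both chains.

For the minus probe, $\Xi$ is a Poisson process of rate $\rho$. For the plus probe, given the spikes of the sensor, it is a Poisson process of rate $\rho+\Delta(s)$, where $\Delta(s)=\varsigma(J_+(s^*))-\rho$. In the discrete case, read Bernoulli processes for Poisson ones, and $h$ times sums over the grid for integrals. Set
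\[
\psi(s)=\exn_\rho\bigl[F(\Xi\cup\{s\})-F(\Xi\setminus\{s\})\bigr],\qquad
\Psi=\int\psi(s)\,ds=\frac{\cov_\rho(F,|\Xi|)}{\rho(1-h\rho)} .
\]
For fixed $\Delta$, the first and second derivatives of $\exn_{\rho+\lambda\Delta}F$ in $\lambda$ are the integrals of the expected first and second differences of $F$ against $\Delta$ and $\Delta\otimes\Delta$. This is the Margulis--Russo formula; see~\cite[Chapter~19]{LP} for the Poisson case. As $0\le F\le1$, it follows that
\[
\Bigl|\exn_{\rho+\Delta}F-\exn_\rho F-\int\Delta\psi\Bigr|\le\Bigl(\int|\Delta|\Bigr)^2 .
\]
The sensor is stationary and $U$ has a bounded second moment. Averaging over the sensor, we get
\begin{equation}\label{lin}
p_+-p_-=\Psi\,\varsigma'(0)\,\exn J_+(0)+O(\eta^2T^2).
\end{equation}
In particular $p_+-p_-=o(1)$. Both $\eta^2T^2$ and $\gamma$ are $o(\eta\theta)$. By~\eqref{sign} and~\eqref{lin}, it remains to show that $p_-\ge c$ and $\Psi\ge c$. Both statements concern the minus chain only.

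Let $I=(t-3/2,t+1/2]$. In the truncated dynamics, call the chain \emph{crowded} if its probe has more than $n$ candidates in $I$ or some relay neuron has more than $n$ marks in $I$. In the other dynamics it is never crowded. Crowding has probability at most $N/n!$, which for $n\ge\ln N$ is smaller than any fixed power of $1/N$. By Lemma~\ref{LemCalm}, all slots meeting $[t-2,t']$ are calm for the trial, except with probability $O(2^{-2L})$.

With probability at least $c$, the probe has a candidate in $[t-2\tau,t-\tau]$. Suppose that this happens, and that the trial is calm and the chain is not crowded. Then $\phi_1=1$ on $[t,t+13\tau]$, so $\phi_2=1$ on $[t+2\tau,t+14\tau]$, so $\phi_3=1$ on $[t+4\tau,t+15\tau]$. Hence $p_-\ge c$. On the other hand, if $\Xi\cap I$ is empty and the trial is calm, then $\zeta>t'$ by (L1) and (L2).

Write $F=F_0+F_1$, where $F_0(\Xi)$ is the conditional probability that $\zeta\le t'$, the set $\Xi\cap I$ is non-empty and the chain is not crowded. We have just shown that $\exn_\rho F_1=o(1/T)$. Since $0\le F_1\le1$, the Cauchy--Schwarz inequality gives $\cov_\rho(F_1,|\Xi|)=o(1)$.

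Without crowding, no candidate of the probe or the relay is rejected in $(t-1/2,t+1/2]$. The level of the gate is then determined by $\Xi\cap I$ and the marks of the relay. So $F_0$ depends only on $\Xi\cap I$, and it vanishes when that set is empty. As $\exn_\rho|\Xi\cap I|=2\rho\le1/2$,
\[
\cov_\rho(F_0,|\Xi|)=\exn_\rho\bigl[F_0\,(|\Xi\cap I|-2\rho)\bigr]\ge\tfrac12\exn_\rho F_0\ge c .
\]
Thus $\Psi\ge c$, as required.
\end{proof}

\section{The stationary behaviour of the network}
\label{secEnd}

\begin{proof}[Proof of Theorem~\ref{ThmEx}]
Give the reset source the rate $2^{-21L}$ and each of the other four sources the rate $\hat\rho=2^{-13L}$. Put $H=2^{22L}$. In any of the cases (i)--(iv), consider the stationary process on the whole time axis. We first show that each of the following events fails with probability $O(2^{-L})$.
\begin{enumerate}
\item[(E1)] All slots meeting $[-H-3,2]$ are calm.
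\item[(E2)] The external spikes in $[-H-2,0]$ are at least $3T$ apart, and none lies in $[-2,0]$.
\item[(E3)] The last reset before time $0$ lies in $[-H,-2^{20L}]$, and at least $16^L$ proper blocks occur between it and time $0$.
\item[(E4)] For each toss time $t\in[-H,0]$, the driver and the sensor have a common unit interval free of marks in $(t-2T,t-T]$. Each neuron has a unit interval free of its marks in $(t-T,t-T/2]$, and another in $(t-T/2,t]$.
\item[(E5)] For each toss in $[-H,0]$, no move occurs within distance $1$ of the times $\zeta_\pm$ of its trial.
\end{enumerate}

For (E1) this follows from Lemma~\ref{LemCalm}. Event (E2) fails with probability $O(HT\hat\rho^2+\hat\rho)$. The first part of (E3) fails with probability $O(2^{-L})$. For the second part, the four other sources fire at least $2^{7L}$ times in $(-2^{20L},0]$, except with probability $O(2^{-7L})$. Given that these times are distinct, the instructions are independent and uniform. Split them into disjoint strings of length $L+3$. Each is a proper block with probability $2^{-L}/64$, so the claim follows from Chebyshev's inequality.

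The expected number of tosses in $[-H,0]$ is $O(2^{9L})$. For each toss, the condition in (E4) fails with probability $O(Ne^{-cT})$. The condition in (E5) fails with probability $O(\hat\rho)$, since the trial is independent of the move source.

Suppose that all five events occur. Consider a proper block after the last reset, with toss at time $t$ and closing move at time $t'$. By (E2), (L1) and (L2), the opening move ensures that $\phi_2=\phi_3=0$ on $[t-T,t]$ in the network. Also $\phi_2=0$ on $[t+16\tau,t'+1]$. These are the levels imposed in the trial.

Now use the intervals in (E4). The driver and the sensor agree with their copies from time $t-T$ on. So each probe has the same candidates as its copy, and the same state from time $t-T/2$ on. Each relay, gate and latch neuron then has the same candidates as its copy on $(t-T/2,t]$, and hence the same state at time $t$. The trial therefore agrees with the network on $[t,t'+20\tau]$. By (E5), (L3) and (L4), the read-out groups have the constant levels
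\begin{equation}\label{xi}
\xi_\pm=\mathbf 1(\zeta_\pm\le t')
\end{equation}
on $[t'-\tau,t'+17\tau]$. So Lemma~\ref{LemRun} applies.

On the events (E2) and (E3) alone, define $y_0=0,y_1,\dots,y_r$ by applying~\eqref{step} to the successive proper blocks between the last reset and time $0$, with the bits given by~\eqref{xi}. We have shown that, if all five events occur, $P$ holds on $[-1,0]$ a word with flag $\mathbf 1(y_r\ge2^{L-1})$.

Let $O$ consist of the $mK_0\ge cN$ neurons in the output groups of the cells of $P$ that store the flag. At any time in $[-1,0]$, at most a fraction $3\delta$ of these cells have the wrong level. By calmness, $\bar\nu$ differs from the average firing rate of $O$ over $(-1,0]$ by at most $7\beta^3$. In view of~\eqref{beta}, on the five events
\begin{equation}\label{flag}
\mathrm{High}\ \text{ occurs if } y_r\ge2^{L-1},\qquad \mathrm{Low}\ \text{ occurs if } y_r<2^{L-1}.
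\end{equation}

It remains to locate $y_r$. Condition on all external spikes, without revealing which of the two digits each digit instruction is. This determines $r$ and whether (E2) and (E3) hold; assume that they do. The values of the blocks are then independent and uniform on $\{0,\dots,2^L-1\}$. The bits~\eqref{xi} of a block depend only on its auxiliary initial state and on the marks in $(t-2T,t']$. By (E2), these intervals are disjoint for different blocks. Hence $(y_i)$ is a birth-and-death chain on $\{0,\dots,2^L-1\}$. At step $i$ it goes up with probability $2^{-L}p_+$ and down with probability $2^{-L}p_-$, unless that would take it out of this set. The numbers $p_\pm$ depend on $i$, but always satisfy Lemma~\ref{LemBias}.

Consider cases (ii)--(iv), and put $\lambda=\sqrt{1+\gamma}$. Since $p_+\le p_-/\lambda^2$,
\[
p_+(\lambda-1)-p_-(1-1/\lambda)\le-p_-(1-1/\lambda)^2\le-c\gamma^2=-c\,2^{-L}.
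\]
Allowing for the boundary at $0$, we obtain
\[
\exn\lambda^{y_{i+1}}\le(1-c\,4^{-L})\,\exn\lambda^{y_i}+2^{-L}.
\]
As $r\ge16^L$, for any starting point this gives
\[
\exn\lambda^{y_r}\le\lambda^{2^L}e^{-c4^L}+C2^L=O(2^L).
\]
By Markov's inequality,
\[
\pr(y_r\ge2^{L-1})\le C2^L\exp\{-c\,2^{L/2}\}=O(2^{-L}).
\]
In case (i), the same argument applied to $2^L-1-y_i$ gives $\pr(y_r<2^{L-1})=O(2^{-L})$.

By~\eqref{flag}, the event named in each of (i)--(iv) has probability $1-O(2^{-L})$. The change of background activity in (iv) is $2\eta\theta=2^{1-3L/8}$. Since $L\asymp N$, all four assertions hold with a small enough $c$.
\end{proof}

\end{document}
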